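# Subgame Perfect Proximal Methods Cannot Adapt to Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgame perfect method has the best possible guarantee for convex minimization after every sequence of oracle responses. We ask how fast such a method is when the objective happens to be strongly convex. For the proximal oracle, we first show that every subgame perfect method coincides, up to ties, with the Subgame Perfect Proximal Point Algorithm (SPPPA) of Grimmer and Wang. We then determine its worst-case rates up to absolute constants for every condition number $\kappa\ge 200$. After $N$ iterations, the last iterate has normalized error $\Theta(1/N^2)$, as it does without strong convexity, and the best iterate has error $\Theta(\min\{1/N^2,\kappa/N^3\})$. Hence no subgame perfect method has a dimension-free linear rate, although the plain proximal point method has one. The last-iterate lower bound also holds for the Subgame Perfect Gradient Method on smooth strongly convex functions. Minimax optimality carries no such cost: we give a method that is exactly minimax optimal at every iteration and whose best iterate converges linearly on every strongly convex function.

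## 1 Introduction

Consider minimizing a closed proper convex function $f$ on $\mathbb R^d$ through the proximal oracle
$$x\mapsto (y,f(y)),\qquad y=\operatorname*{arg\,min}_{y'} \Big\{f(y')+\frac L2\|y'-x\|^2\Big\},$$
with a fixed parameter $L>0$. A query $x_n$ returns $y_n$, the value $f_n=f(y_n)$, and the subgradient $g_n=L(x_n-y_n)\in\partial f(y_n)$. A *method* is a deterministic rule that starts at a given $x_0$ and queries $x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}$ for $n=1,\dots,N$. We assume that $f$ attains its minimum $f_\star$. We write $x_\star$ for the minimizer nearest to $x_0$ and assume $R=\|x_0-x_\star\|>0$.

The proximal point method takes $x_n=y_{n-1}$ [13]. Its worst-case error is of order $LR^2/N$. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, the same iteration divides the error by at least $1+2/\kappa$ at each step, without knowing $\mu$. The Optimized Proximal Point Algorithm (OPPA) of Güler [4] improves the convex rate to $LR^2/N^2$. It is *minimax optimal* [5]: in high dimension, no method has a smaller worst-case value of
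$$\frac{f(y_N)-f_\star}{R^2/2}.\tag{1}$$

Grimmer, Shu and Wang [2] proposed a stronger standard. A method is *subgame perfect* if, after every history it can generate, its continuation minimizes the worst case of (1) over the convex functions consistent with that history. They met this standard for smooth minimization with the Subgame Perfect Gradient Method (SPGM). Grimmer and Wang [3] met it for the proximal oracle with SPPPA. In their experiments, these methods often beat their fixed-step counterparts by orders of magnitude.

The definition, however, compares methods only on a common history. It does not say how quickly a method's own queries produce a favorable history when the instance is easy. This suggests a question:

> *Does a subgame perfect method converge linearly on strongly convex functions? If not, what is its rate?*

It does not. For $\kappa\ge200$ and $d\ge N+1$, we prove that the worst cases of SPPPA over $\mu$-strongly convex functions are
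$$\sup\frac{f(y_N)-f_\star}{LR^2}=\Theta\Big(\frac1{N^2}\Big),\qquad \sup\,\min_{n\le N}\frac{f(y_n)-f_\star}{LR^2}=\Theta\Big(\min\Big\{\frac1{N^2},\frac{\kappa}{N^3}\Big\}\Big).$$
Both lower bounds apply to every subgame perfect method.

Parameter-free methods can adapt to unknown strong convexity or growth at optimal rates [6, 9]. Luner and Grimmer [10] obtain a contraction under strong convexity by restarting a subgame perfect method. We know of no earlier lower bound on strongly convex functions for unmodified SPPPA or SPGM. The closest negative result is by Kuruzov, Dorofeev and Gasnikov [8]. They show that subspace methods whose memory fades too slowly can be held to a nonaccelerated linear rate. Our lower bounds are polynomial in $N$, and they follow from an optimality property rather than from a prescribed form of memory. A rate of order $1/N^3$ under strong convexity appears in [14], as an upper bound for a variant of Nesterov's method.

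**Contributions and organization.** Section 2 shows that subgame perfection forces the SPPPA step. Section 3 proves the $\kappa/N^3$ upper bound, which needs only quadratic growth. Section 4 contains the main result, the matching lower bounds, and extends the first of them to SPGM. Section 5 shows that linear convergence is compatible with exact minimax optimality and with approximate subgame perfection.

Our hard instances depend on $N$ and have dimension proportional to $N$. We have not optimized any constants. In all proofs and algorithm descriptions we replace $f$ by $f/L$, so that $L=1$.

## 2 Uniqueness of the Subgame Perfect Step

Given a history $\{(y_i,f_i,g_i)\}_{i<n}$ with $n\ge1$, define the cuts, the model, and the linearization errors
$$\ell_i(x)=f_i+\langle g_i,x-y_i\rangle,\qquad M_n=\max_{i<n}\ell_i,\qquad Q_{i,j}=f_i-\ell_j(y_i)\ge0 .$$
Let $m$ be an index minimizing $f_i$ over $i<n$. For $\lambda\in\mathbb R^n_{\ge0}$, write $|\lambda|=\sum_i\lambda_i$ and $G\lambda=\sum_i\lambda_ig_i$, and set
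$$D(\lambda)=\sum_i\lambda_i\ell_i(x_0)-\tfrac12\|G\lambda\|^2 .$$
Completing the square gives
$$\sum_i\lambda_i\ell_i(x)+\tfrac12\|x-x_0\|^2=D(\lambda)+\tfrac12\|x-x_0+G\lambda\|^2 .\tag{2}$$
Taking $x=x_\star$ yields
$$D(\lambda)-|\lambda|f_\star+\tfrac12\|x_\star-x_0+G\lambda\|^2\le\tfrac12R^2.\tag{3}$$

### 2.1 The Existing Algorithm (SPPPA)

At iteration $n$, SPPPA solves the planning subproblem
$$\tau_n'=\sup\{|\lambda|:\ \lambda\ge0,\ D(\lambda)\ge|\lambda|f_m\}.\tag{4}$$
The vector $(2,0,\dots,0)$ has $D(\lambda)=2f_0$, so $\tau'_n\ge2$. Feasible vectors remain feasible as the history grows, so $\tau_n'$ is nondecreasing.

If $\tau_n'=\infty$, then $y_m$ is a minimizer by (3), and the algorithm stays there. Otherwise it takes an optimal $\lambda$ and sets $z_n'=x_0-G\lambda$ and
$$\delta_n=1+\sqrt{1+2\tau_n'},\qquad \tau_n=\tau_n'+\delta_n=\frac{\delta_n^2}{2},\qquad x_n=y_m+\frac{2}{\delta_n}(z_n'-y_m).\tag{5}$$
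We write $\tau_n=T(\tau'_n)$, where $T(\tau)=\tau+1+\sqrt{1+2\tau}$ is strictly increasing. This step is defined after any history. Remark 1 checks that (4) is equivalent to the subproblem in [3]. In this form, the subproblem resembles the estimate functions of accelerated methods with memory [1].

Our first lemma lets us locate $\tau_n'$ and $z'_n$ without solving (4) exactly.

**Lemma 2.1.** *For any history,*
$$\tau_n'=\inf\Big\{\frac{\|z-x_0\|^2}{2(f_m-M_n(z))}:\ M_n(z)<f_m\Big\}.\tag{6}$$
*If $\tau'_n$ is finite, then $z'_n$ is uniquely determined, the gap $\Delta_n:=f_m-M_n(z_n')$ is positive, and $\frac12\|z_n'-x_0\|^2=\tau_n'\Delta_n$. Moreover, for every $z$ and every $\lambda\ge0$ with $|\lambda|=\tau_n'$,*
$$\tfrac12\|z-z_n'\|^2\le\sum_i\lambda_i\big(M_n(z)-\ell_i(z)\big)+\tfrac12\|z-x_0+G\lambda\|^2.\tag{7}$$

*Proof.* Let $P_\tau(z)=\tau(M_n(z)-f_m)+\frac12\|z-x_0\|^2$. By (2) and the minimax theorem,
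$$\min_zP_\tau(z)=\max_{\lambda\ge0,\ |\lambda|=\tau}D(\lambda)-\tau f_m .$$
The left side is nonnegative exactly when $\tau$ is at most the infimum in (6). This proves (6).

The left side is also finite and concave in $\tau>0$, hence continuous. It therefore vanishes at a finite $\tau'_n$. Thus $D(\lambda)\le\tau_n'f_m$ whenever $|\lambda|=\tau'_n$, and equality is attained, precisely by the optimizers of (4). Applying (2) to an optimizer gives
$$P_{\tau_n'}(z)\ge\tfrac12\|z-z_n'\|^2 .$$
So $z_n'$ is the unique minimizer of $P_{\tau_n'}$, and $P_{\tau_n'}(z_n')=0$ is the stated identity. To obtain (7), expand $P_{\tau'_n}(z)$ using (2) with the given $\lambda$, and use $D(\lambda)\le\tau'_nf_m$.

Finally, $\Delta_n=0$ would give $z_n'=x_0$ and $f_m\ge\ell_0(x_0)=f_0+\|g_0\|^2$. Then $g_0=0$ and $M_n\ge f_m$ everywhere, so $\tau'_n=\infty$. ∎

The case $\omega=1$ of the next identity is the induction step of [3].

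**Lemma 2.2.** *Let $\lambda$ be optimal in (4), and let $x_n$ be given by (5). For $\omega\in[0,1]$, the vector $\lambda^\omega=(\lambda,\omega\delta_n)$ satisfies*
$$D(\lambda^\omega)=(1-\omega)\tau_n'f_m+\omega\tau_nf_n+\omega\tau_n'Q_{m,n}+\omega(1-\omega)\tau_n\|g_n\|^2 .$$

*Proof.* Expanding $D$, with $D(\lambda)=\tau'_nf_m$ and $\delta_n^2=2\tau_n$, gives
$$D(\lambda^\omega)=\tau_n'f_m+\omega\delta_n\ell_n(z_n')-\omega^2\tau_n\|g_n\|^2 .$$
Since $\tau_nx_n=\tau_n'y_m+\delta_nz_n'$, we have $\delta_n\ell_n(z_n')=\tau_n(f_n+\|g_n\|^2)-\tau_n'(f_m-Q_{m,n})$. Substituting proves the claim. ∎

Taking $\omega=1$ and using (3), every step (5) ensures
$$\tau_{n+1}'\ge T(\tau_n'),\qquad f_n-f_\star\le\frac{R^2}{2T(\tau'_n)}.\tag{8}$$
With $k$ calls left, SPPPA therefore bounds (1) by $1/T^k(\tau_n')$, where $T^k$ is the $k$-fold composition. Since $\sqrt{2T(\tau)}\ge1+\sqrt{2\tau}$, a full run has $\tau_n'\ge(n+1)^2/2$ and $f_N-f_\star\le R^2/(N+2)^2$.

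*Remark 1.* The constraint in (4) reads $\frac12\|z'-x_0\|^2\le\sum_j\lambda_j(\ell_j(x_0)-f_m)$, where $z'=x_0-G\lambda$. The subproblem in [3] has one more nonnegative variable for each $i<n$. Put $\tau_0=2$, $z_1=x_0-2g_0$, and $z_{i+1}=z_i'-\delta_ig_i$ for $i\ge1$. One unit of the $i$th extra variable adds $\tau_i$ to the objective, adds $z_{i+1}-x_0$ to $z'$, and adds $\frac12\|z_{i+1}-x_0\|^2+\tau_i(f_i-f_m)$ to the right side of the constraint.

By induction and Lemma 2.2, there is $\lambda^{(i)}\ge0$ with $|\lambda^{(i)}|=\tau_i$, $z_{i+1}=x_0-G\lambda^{(i)}$, and $D(\lambda^{(i)})\ge\tau_if_i$. Replacing that unit by $\lambda^{(i)}$ preserves the objective and $z'$, and it does not decrease the right side. So the two subproblems give the same $\tau'_n$ and $z'_n$.

There are many minimax optimal subgradient methods [16]. In contrast, subgame perfection for the proximal oracle leaves essentially no freedom.

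**Theorem 2.3.** *Let $d\ge N+1$. Consider a run of SPPPA in which, for each $n=1,\dots,N$, the value $\tau_n'$ is finite and the index $m$ is unique. Every subgame perfect method makes the same queries on that instance.*

### 2.2 Proof of Theorem 2.3

The first claim of the next lemma restates the lower bound of [3] one step at a time; see [12] for arbitrary histories in the smooth setting. The strict inequality is the new part.

**Lemma 2.4.** *Suppose $n<d$ and $\tau_n'<\infty$. Every query $x\in x_0+\operatorname{span}\{g_i\}_{i<n}$ has a response consistent with the history for which $\tau_{n+1}'\le T(\tau_n')$. If $m$ is unique and $x$ differs from the point $x_n$ in (5), the inequality can be made strict.*

*Proof.* Drop the subscript $n$ from $\tau',z',\delta,\Delta$. Choose a unit vector $e$ orthogonal to $g_0,\dots,g_{n-1}$. It is orthogonal to all differences of the points $x_0,x,z',y_i$. Take $\varepsilon=0$ for the first claim and a small $\varepsilon>0$ for the second. Define
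$$q=\varepsilon(x-x_n),\qquad g=q+\sqrt{\Delta/\delta}\;e,\qquad \psi(y)=\max\{M_n(y),\ f_m+\langle g,y-y_m\rangle\}.$$
In both cases, $f_m+\langle g,y_i-y_m\rangle\le f_i$ and $\langle g,g_i\rangle\le\|g\|^2$ for all $i<n$. The first inequality shows that $\psi$ agrees with the history. We answer $x$ using the proximal oracle of $\psi$, so that $M_{n+1}\le\psi$.

The returned subgradient is a convex combination of $g$ and the $g_i$. Writing $B=\langle q,z'-y_m\rangle$, the returned value is therefore at least
$$\underline f:=f_m+\langle g,x-y_m\rangle-\|g\|^2=f_m-\frac\Delta\delta+\frac{2B}{\delta}+\varepsilon\|x-x_n\|^2+O(\varepsilon^2).$$
Since $\underline f<f_m$, every observed value is at least $\underline f$.

Now let $z=z'-(\Delta+B)\sqrt{\delta/\Delta}\;e$. Both terms defining $\psi(z)$ equal $f_m-\Delta$, which is less than $\underline f$. Also,
$$\tfrac12\|z-x_0\|^2=(\tau'+\delta/2)\Delta+\delta B+O(\varepsilon^2).$$
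Using $T(\tau')=\tau'+\delta=\delta^2/2$, we obtain
$$T(\tau')\big(\underline f-\psi(z)\big)-\tfrac12\|z-x_0\|^2=\varepsilon\,T(\tau')\|x-x_n\|^2+O(\varepsilon^2).$$
Both claims follow by inserting $z$ into (6) for the extended history. ∎

*Proof of Theorem 2.3.* Suppose a method first deviates at iteration $n$, with $k=N+1-n$ calls left. Answer that query by the strict part of Lemma 2.4, and all later queries by its first part. The final history has $\tau_{N+1}'<T^k(\tau_n')$.

The function $\max\{M_{N+1},\,M_{N+1}(z'_{N+1})\}$ agrees with all the responses and is minimized at $z_{N+1}'$. By Lemma 2.1, every $y_i$ has normalized error at least $1/\tau_{N+1}'$ on this function. That exceeds the guarantee $1/T^k(\tau'_n)$ which was available at iteration $n$, so the method is not subgame perfect. ∎

The same proof applies if methods are scored by their best iterate instead of their last.

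## 3 The Rate of SPPPA Under Quadratic Growth

The next result holds in every dimension. Its hypothesis is implied by $\mu$-strong convexity.

**Theorem 3.1.** *Suppose $f(x)-f_\star\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ for all $x$. For $N\ge1$, SPPPA satisfies*
$$\min_{n\le N}f(y_n)-f_\star\le\frac{270\,\kappa LR^2}{(N+1)^3}.$$

Accelerated methods with smaller weights are known to retain slack that controls gradient norms [7]. We use this idea only in the analysis, since the planning subproblem does at least as well as any particular choice of weights.

*Proof.* We may assume $\tau'_N<\infty$. Fix $1\le n\le N$ and consider $\bar\lambda=\lambda^{1/2}$ from Lemma 2.2. It satisfies $\tau_n'\le|\bar\lambda|\le\tau_n$. With $f^+=\min_{i\le n}f_i$,
$$S:=D(\bar\lambda)-|\bar\lambda|f^+\ge\tfrac14\tau_n\|g_n\|^2 .$$
By (3), $S\le R^2/2$ and $\|G\bar\lambda\|\le2R$. Hence $\eta:=\tau_n\|g_n\|^2/(8R^2)$ is at most $1/4$, and
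$$D\big((1+\eta)\bar\lambda\big)-(1+\eta)|\bar\lambda|f^+=(1+\eta)\Big(S-\frac\eta2\|G\bar\lambda\|^2\Big)\ge0 .$$
Thus $\tau_{n+1}'\ge(1+\eta)|\bar\lambda|$, and so
$$\frac1{\tau_n'}-\frac1{\tau_{n+1}'}\ge\frac{\eta}{(1+\eta)|\bar\lambda|}\ge\frac{\|g_n\|^2}{10R^2}.$$
Summing from $n=j$ to $N$ gives $\sum_{n=j}^N\|g_n\|^2\le20R^2/(j+1)^2$. With $j=\lfloor2(N+1)/3\rfloor$, some $n$ has $\|g_n\|^2\le135R^2/(N+1)^3$.

Finally, convexity and quadratic growth give $f_n-f_\star\le\|g_n\|\sqrt{2(f_n-f_\star)/\mu}$, that is, $f_n-f_\star\le2\|g_n\|^2/\mu$. ∎

## 4 Matching Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa=L/\mu\ge200$, $N\ge4$, and $d\ge N+1$.*

*(a) There is a $\mu$-strongly convex instance on which every subgame perfect method has*
$$f(y_N)-f_\star\ge c\,LR^2/N^2 .$$

*(b) There is a $\mu$-strongly convex instance on which every subgame perfect method has*
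$$\min_{n\le N}f(y_n)-f_\star\ge c\,LR^2\min\{1/N^2,\ \kappa/N^3\}.$$

As in Nesterov's example for Kelley's method [11, Section 3.3], we keep the algorithm occupied with directions in which its model is wrong. The difficulty here is that the planning subproblem is regularized, so it does not explore a new direction unless some cut draws it there.

Three opening responses produce a good point $y_2$ and a steep cut that holds $z'_n$ near it. The remaining responses come in cycles of three. At the start of a cycle, a slight tilt in the model draws $z_n'$ into a fresh plane, and three cuts then push it back. The first and third have opposite slopes in that plane. Their average is a slightly higher lower bound, tilted toward the next plane, and so the cycle repeats. No response improves on $y_2$.

### 4.1 Construction of the Hard Instance

The construction has a parameter $s$, which we eventually set to a large absolute constant times $N$. The symbols $O,\Omega,\Theta$ hide absolute constants. The symbol $o(1)$ denotes a quantity tending to zero as $N/s\to0$, uniformly in $N$ and in all indices.

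Each cycle uses the following vectors in $\mathbb R^2$.

| $r$ | $h_r$ | $w_r$ | $v_r=w_r-h_r$ | $\langle h_0,v_r\rangle$ | $\langle h_1,v_r\rangle$ | $\langle h_2,v_r\rangle$ |
|---|---|---|---|---|---|---|
| 0 | $(3,-6)$ | $(50,0)$ | $(47,6)$ | $105$ | $88$ | $-105$ |
| 1 | $(2,-1)$ | $(40,20)$ | $(38,21)$ | $-12$ | $55$ | $12$ |
| 2 | $(-3,6)$ | $(10,20)$ | $(13,14)$ | $-45$ | $12$ | $45$ |

Put $p=w_0$ and $(\nu_0,\nu_1,\nu_2)=(0,\frac{10}3,20)$. For $r=1,2$,
$$w_r+\nu_rh_{r-1}=p,\qquad\langle h_{r-1},w_r\rangle=0,\qquad\langle h_t,w_r\rangle\le0\quad(t<r).\tag{9}$$

Take unit vectors $u,e$ and planes $E_1,E_2,\dots$, all mutually orthogonal. A superscript $k$ denotes the copy of a planar vector in $E_k$, and $x_u$ denotes $\langle x,u\rangle$. We use only $u$, $e$, the first $\lfloor N/3\rfloor$ planes, and the copy of $p$ in the next plane. This takes $2\lfloor N/3\rfloor+3\le N+1$ dimensions.

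**The opening responses.** Let $\Gamma=\sqrt{104}\,s^{3/2}$ and $x_0=-\Gamma u$. Respond with $y_0=0$ and $f_0=0$, so that $g_0=-\Gamma u$. Then $\tau_1'=2$, $z_1'=\Gamma u$, and $x_1=\frac{2\Gamma}{1+\sqrt5}u$.

Next put $\Gamma_1=\frac{2\Gamma}{1+\sqrt5}-52s$, and respond with $y_1=52s\,u$, $g_1=\Gamma_1u$, and $f_1=26s\Gamma_1$. The two cuts meet at $x_u=\zeta$, where $\zeta=26s\Gamma_1/(\Gamma+\Gamma_1)=\Theta(s)$. Along the $u$-axis, the ratio in (6) equals $(z_u+\Gamma)^2/(2\Gamma z_u)$ on $(0,\zeta]$, where it decreases. It increases beyond $\zeta$. Hence $z_2'=\zeta u$, $\tau_2'=\Theta(s^{1/2})$, and
$$x_2=\xi u\quad\text{with}\quad\xi=\Theta(s^{3/4}).$$

Define $K$ by the linear equation $\Gamma_1(\xi+1+26K-26s)=-\xi^2-30K$. Then $K=(1+o(1))s$. Respond to $x_2$ with
$$g_2=-u-\frac{p^1}{2K},\qquad y_2=x_2-g_2,\qquad f_2=-\xi^2 .$$

From now on, translate the space and the function values so that $y_2=0$ and $f_2=0$. In these coordinates,
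$$y_0=-(\xi+1)u-\frac{p^1}{2K},\qquad x_0=y_0-\Gamma u,\qquad f_0=\xi^2,$$
$$\ell_0(x)=\xi^2-\Gamma(x_u+\xi+1),\qquad\ell_1(x)=\Gamma_1(x_u-26K)-30K .$$
Also $\|y_1\|=O(K)$ and $f_1=\Theta(K^{5/2})$.

**The cycles.** Let $b_0=0$ and $b_k=13$ for $k\ge1$. Define
$$\phi_k(x)=-\Big(1-\frac{50k}K\Big)x_u-\frac{\langle p^{k+1},x\rangle}{2K}-b_k\qquad(k\ge0),$$
$$\ell_{3k+r}(x)=\phi_k(x)+\langle h_r^k,x\rangle\qquad(k\ge1,\ r\in\{0,1,2\}).$$
Observe that $\phi_0=\ell_2$, and that $\phi_k=\frac12(\ell_{3k}+\ell_{3k+2})$ for $k\ge1$.

For $3\le n\le N$, we answer SPPPA's query $x_n$ with
$$g_n=\nabla\ell_n,\qquad y_n=x_n-g_n,\qquad f_n=\ell_n(y_n).$$
The cuts are fixed in advance, and only their points of contact depend on the queries. For this reason the errors in the estimates below do not accumulate.

### 4.2 Properties of the Hard Instance

We first determine the queries, and then check that a strongly convex function produces these responses.

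**Proposition 4.2.** *For $3\le n=3k+r\le N$, the unique best index at iteration $n$ is $m=2$, and*
$$\tau_n'=(2+o(1))K^2,\qquad x_n=26u+w_r^k+o(1),\qquad y_n=27u+v_r^k+o(1),$$
$$f_n=\langle h_r,v_r\rangle-40+o(1)>0 .$$

*Proof.* By induction, $f_i>0=f_2$ for all $i<n$ with $i\ne2$. We show that $z_n'$ is close to
$$\hat z=K(26u+w_r^k)-26p^k .$$

*Step 1: the model at $\hat z$.* For $j\ne k-1$, we have $\phi_j(\hat z)=-26K+1300j-b_j$. For $j=k-1$, this expression is reduced by $\langle p^k,\hat z\rangle/(2K)$, which lies in $[0,1250]$. Therefore
$$\phi_j(\hat z)\le\phi_{k-1}(\hat z)\quad(j<k),\qquad\phi_k(\hat z)\le\phi_{k-1}(\hat z)+2550 .$$
Each cut from a cycle $j<k$ equals $\phi_j$ at $\hat z$. For $t<r$, (9) and $\langle h_t,p\rangle\ge100$ give $\ell_{3k+t}(\hat z)\le\phi_k(\hat z)-2600$. Also $\ell_0(\hat z)\le\ell_1(\hat z)=-30K$. Hence
$$M_n(\hat z)=\phi_{k-1}(\hat z)=-(26+o(1))K .$$
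Moreover, $M_n(\hat z)-\ell_1(\hat z)=O(K)$. If $r\ge1$, then (9) gives $M_n(\hat z)-\ell_{n-1}(\hat z)=O(1)$.

*Step 2: the value $\tau_n'$.* Since $\|\hat z-x_0\|^2=(104+o(1))K^3$, formula (6) gives $\tau_n'\le(2+o(1))K^2$.

Conversely, suppose $M_n(z)<0$ and put $\varrho=\|z-x_0\|$. The cut $\ell_0$ forces $\varrho\ge\Gamma$, and $\ell_1$ forces $z_u\le26K+1$. Since $\langle p^1,x_0\rangle<0$,
$$-M_n(z)\le-\ell_2(z)\le26K+1+25\varrho/K .$$
The ratio in (6) is thus at least $\varrho^2/(52K+2+50\varrho/K)$. This bound increases with $\varrho$ and equals $(2+o(1))K^2$ at $\varrho=\Gamma$.

*Step 3: the point $z_n'$.* We apply (7) at $\hat z$. Put weight $K\nu_r$ on $\ell_{n-1}$, weight $\alpha$ on $\ell_1$, and the remaining weight $\Lambda=\tau_n'-K\nu_r-\alpha$ on $\phi_{k-1}$, which is an average of available cuts. The $u$-component of $\hat z-x_0+G\lambda$ is
$$O(K^{3/2})+\alpha\Gamma_1-(1+o(1))(\tau_n'-\alpha).$$
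It vanishes for a positive $\alpha=\Theta(K^{1/2})$, and then $\Lambda=(2+o(1))K^2$. By (9), the remaining components sum to
$$Kp^k-\frac{\Lambda}{2K}p^k+O(1)=o(K).$$
By Step 1, the sum in (7) is $O(K^{3/2})$. Hence $z_n'=\hat z+o(K)$.

Finally, $y_m=0$ and $2/\delta_n=(1+o(1))/K$, which gives $x_n$. The formulas for $y_n$ and $f_n$ follow from $g_n=-u+h_r^k+o(1)$. The table shows that $f_n\ge5-o(1)$. ∎

**Proposition 4.3.** *For all $i,j\le N$, we have $Q_{i,j}\ge\frac1{400}\|y_i-y_j\|^2$.*

*Proof.* First consider distinct indices that are both at least $2$. Since $\|v_r\|^2\le2245$ and $\langle v_r,v_t\rangle\ge0$, their points have squared distance less than $5000$. It suffices to show $Q_{i,j}\ge13-o(1)$. For distinct $i=3k+r$ and $j=3k'+t$ with $k,k'\ge1$, the table gives
$$Q_{i,j}=\langle h_r^k-h_t^{k'},v_r^k\rangle+o(1)\ge17-o(1).$$
Also $Q_{2,i}=13$, and $Q_{i,2}=\langle h_r,v_r\rangle-13+o(1)\ge32-o(1)$.

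Next pair the index $0$ with $j\ge2$. Since $y_j$, $g_j$ and $f_j$ are $O(1)$, both $\|y_0-y_j\|^2$ and $Q_{0,j}$ equal $(1+o(1))\xi^2$. The other error is $Q_{j,0}=(1+o(1))\Gamma\xi$, which is larger.

Finally, for $j\ne1$, both $Q_{1,j}$ and $Q_{j,1}$ are $\Theta(K^{5/2})$, while $\|y_1-y_j\|^2=O(K^2)$. ∎

We now use the standard interpolation by quadratics (compare [15]). For any $0<\bar\mu\le1/200$, the function
$$f(x)=\max_i\Big\{\ell_i(x)+\frac{\bar\mu}2\|x-y_i\|^2\Big\}\tag{10}$$
is $\bar\mu$-strongly convex. By Proposition 4.3, its $i$th piece is active at $y_i$. Thus $f(y_i)=f_i$ and $x_i-y_i=g_i\in\partial f(y_i)$. The constructed responses are therefore exactly the run of SPPPA on $f$.

The piece $i=2$ and the inequality $f_\star\le f(0)=0$ give $\|x_\star\|\le2\|g_2\|/\bar\mu$. Consequently,
$$R^2=\Theta(K^3)\qquad\text{whenever }\bar\mu\ge1/K.\tag{11}$$

### 4.3 Proof of Theorem 4.1

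In both runs below, each $\tau_n'$ with $n\le N$ is finite and each best index is unique. By Theorem 2.3, it suffices to prove the bounds for SPPPA. Recall that $K=\Theta(N)$.

*Proof of (b).* Use (10) with $\bar\mu=\max\{\mu,1/K\}$, and let $\sigma=1/(2\bar\mu)\le K/2$. Each piece with $i\ne1$ is nonpositive at the origin, and its slope there along $u$ is $\langle g_i-\bar\mu y_i,u\rangle\le-1/2$. Its value at $\sigma u$ is therefore at most $-\sigma/2+\bar\mu\sigma^2/2=-\sigma/4$. The piece $i=1$ has value $-\Omega(K^{5/2})$ at $\sigma u$. Hence
$$f_\star\le-\sigma/4=-\tfrac18\min\{\kappa,K\}.$$
Since $\min_{n\le N}f_n=0$, the claim follows from (11). ∎

*Proof of (a).* Keep the responses $0,\dots,N-2$, and write $N-1=3k+r$. Answer the query $x_{N-1}$ with a different cut,
$$\ell_{N-1}(x)=-13-K^{-1/2}\langle e,x\rangle .$$
Then $y_{N-1}=x_{N-1}+K^{-1/2}e=26u+w_r^k+o(1)$ and $f_{N-1}=-13+o(1)$. This is now the unique best value.

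Proposition 4.3 remains true for the indices $0,\dots,N-1$. Indeed, $Q_{2,N-1}$ and $Q_{N-1,2}$ both equal $13+o(1)$. For $3\le j\le N-2$, we have $Q_{j,N-1}=f_j+13$, and (9) gives $Q_{N-1,j}\ge26-o(1)$. The corresponding squared distances are at most $1+2500+2245+o(1)<5000$. Pairs involving $0$ or $1$ are handled as before. Define $f$ by (10) over these indices, with $\bar\mu=1/200$.

We now examine the last query. At $z=26Ku+26K^{3/2}e$, we have $M_N(z)\le-(26-o(1))K$ and $\|z-x_0\|^2=O(K^3)$. So $\tau_N'=O(K^2)$ by (6). The cut $\ell_0$ forces $\|z_N'-x_0\|\ge\Gamma$, and hence
$$K^{-1/2}\langle e,z_N'-y_{N-1}\rangle=f_{N-1}-\ell_{N-1}(z_N')\ge\Delta_N\ge\frac{\Gamma^2}{2\tau_N'}=\Omega(K).$$
Since $2/\delta_N=\Omega(1/K)$, the update (5) gives $\langle e,x_N\rangle=\Omega(K^{1/2})$.

Every piece of (10) has derivative at most $\bar\mu\langle e,y_N\rangle$ along $e$ at the point $y_N$. Since $x_N-y_N\in\partial f(y_N)$, it follows that $\langle e,y_N\rangle\ge\langle e,x_N\rangle/(1+\bar\mu)=\Omega(K^{1/2})$. The piece $i=2$ then gives
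$$f(y_N)-f_\star\ge\frac{\|y_N\|^2}{400}-\|g_2\|\,\|y_N\|=\Omega(K).$$
The claim follows from (11). ∎

The instance in (a) transfers to the smooth setting.

**Corollary 4.4.** *For $N\ge4$ and $d\ge N+1$, there is an $L$-smooth, $(L/201)$-strongly convex function $F$ on which the output of SPGM satisfies $F(x_N)-\min F\ge cLR^2/N^2$, where $c>0$ is absolute.*

*Proof.* SPGM [2, Algorithm 2] applies the SPPPA update to the data
$$g_i=\nabla F(x_i),\qquad y_i=x_i-g_i,\qquad f_i=F(x_i)-\tfrac12\|g_i\|^2 ,$$
except that its last iteration replaces $2/\delta_N$ by $2/(1+\sqrt{1+4\tau_N'})$.

Let $F(x)=\min_y\{f(y)+\frac12\|y-x\|^2\}$ be the Moreau envelope of the function in (a). It is $1$-smooth and $\frac1{201}$-strongly convex, it has the same minimizer and minimum as $f$, and it generates the same data. The modified coefficient is still $\Omega(1/K)$. So the proof of (a) applies to the proximal point $y_N$ of $x_N$, and $F(x_N)\ge f(y_N)$. ∎

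## 5 Recovering Linear Convergence

One might suspect that Theorem 4.1 is the price of having an exactly optimal constant. This section shows that the price is specific to exact subgame perfection.

### 5.1 Exact Minimax Optimality

Let $\bar\tau_n=T^n(2)$. The minimax optimal guarantee of OPPA is $f_n-f_\star\le R^2/(2\bar\tau_n)$ [3, 5]. The following method takes a plain proximal step whenever it is a full iteration ahead of that schedule.

> **Algorithm 1.** Query $x_0$. For $n=1,2,\dots$, let $m$ be the first index attaining the best value, and solve (4). If $\tau_n'\ge\bar\tau_n$, query $x_n=y_m$ (a *plain step*). Otherwise query the point (5) (a *planned step*).

**Theorem 5.1.** *On every convex instance, Algorithm 1 satisfies $f(y_N)-f_\star\le LR^2/(2\bar\tau_N)$ for all $N$. If $f$ is $\mu$-strongly convex with $\kappa\ge1$, then for an absolute constant $c>0$,*
$$\min_{n\le N}f(y_n)-f_\star\le LR^2e^{-cN/\kappa^2}.$$

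The proof uses the following lemma, which is proved in Appendix A.

**Lemma 5.2.** *Let $f$ be $\mu$-strongly convex with $\mu\le1$. If steps $n$ and $n+1$ are planned and $\tau_{n+2}'<\infty$, then $\sqrt{2\tau_{j+1}'}\ge\delta_j+\mu/2000$ for some $j\in\{n,n+1\}$.*

*Proof of Theorem 5.1.* We show by induction that $\tau_{n+1}'\ge\bar\tau_n$ and $f_n-f_\star\le R^2/(2\bar\tau_n)$. For $n=0$, use $\lambda=(2)$ in (3) and (4). For a planned step, use (8). For a plain step, use the monotonicity of $\tau_n'$, the inequality $f_n\le f_m$, and (3).

Now define the lead $A_n=\sqrt{2\tau_n'}-\sqrt{2\bar\tau_{n-1}}\ge0$. In the variable $a=\sqrt{2\tau}$, the map $T$ becomes $a\mapsto1+\sqrt{1+a^2}$. This map increases $a$ by at most $2$, so a planned step requires $A_n<2$. Its derivative is at least $1-1/(2a^2)$, and $\sqrt{2\bar\tau_{n-1}}\ge n+1$. Thus a planned step gives
$$A_{n+1}\ge\Big(1-\frac1{2(n+1)^2}\Big)A_n+\Big(\sqrt{2\tau'_{n+1}}-\delta_n\Big).$$
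The last term is nonnegative by (8). The product of the factors multiplying $A_n$, over all $n\ge1$, is at least $1/2$.

If steps $n,\dots,n+2k$ are all planned, Lemma 5.2 therefore gives $2>A_{n+2k}\ge k\mu/4000$. So a plain step occurs in every block of $O(\kappa)$ iterations. Such a step has
$$f_m-f_n\ge\|g_n\|^2\ge2\mu(f_n-f_\star),$$
and so it divides the best error by at least $1+2\mu$. Since $f_0-f_\star\le R^2/4$, the result follows. ∎

### 5.2 Approximate Subgame Perfection

Fix $\eta\in(0,1)$ and let $d\ge N+1$. Run any method for the first $\lfloor\eta(N+1)\rfloor$ calls, and then take the steps (5) using the whole history. The best iterate is at least as good as that of the first method, which may converge at an accelerated linear rate.

This combination is nearly subgame perfect. By (8) and Section 2.2, the best possible guarantee with $k$ calls left is $1/T^k(\tau_n')$, where $\tau'_0=0$ recovers OPPA's bound. The combined method guarantees $1/T^{k'}(\tau_n')$ for some $k'\ge(1-\eta)k$. The sequence $j\mapsto\sqrt{2T^j(\tau_n')}$ is nonnegative, and it is concave because the increment $1+\sqrt{1+a^2}-a$ decreases in $a$. Hence the guarantee is within a factor $(1-\eta)^{-2}$ of optimal after every history.

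## 6 Conclusion

Subgame perfection determines each proximal query up to ties, and the queries it determines cannot give a dimension-free linear rate. Under strong convexity, the worst-case order of the last iterate does not improve, and that of the best iterate improves by exactly $\min\{1,\kappa/N\}$. Linear convergence is restored if one asks only for minimax optimality, or for subgame perfection up to any fixed factor greater than one.

Several questions remain. Our instances depend on $N$, so they do not settle the asymptotic rate of SPPPA on a fixed function or in a fixed dimension. They also do not cover $\kappa<200$. Finally, we do not know whether an exactly minimax optimal method can attain the accelerated rate $e^{-cN/\sqrt\kappa}$.

## References

1. M. I. Florea. Gradient methods with memory for minimizing composite functions. arXiv:2203.07318.
2. B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731.
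3. B. Grimmer, A. L. Wang. Subgame perfect methods in nonsmooth convex optimization. arXiv:2511.13639.
4. O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
5. U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
6. L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
7. D. Kim, J. A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. *SIAM J. Optim.*, 2018.
8. I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
9. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
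10. A. Luner, B. Grimmer. A practical adaptive subgame perfect gradient method. arXiv:2510.21617.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
12. *Optimal acceleration from arbitrary first-order histories.* arXiv:2612.28443.
13. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
14. W. Su, S. Boyd, E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 2016.
15. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
16. A. Zoll, B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240.

## Appendix A. Deferred Proof of Lemma 5.2

A planned step gains little only if it nearly reflects $z'_j$ through $y_j$. We show that this cannot happen twice in a row. For $j\in\{n,n+1\}$, put
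$$q_j=\tfrac12\delta_jg_j,\qquad a_j=z_j'-y_j-q_j,\qquad c_j=z_{j+1}'-z_j'+2q_j,\qquad r_j=\|a_j\|+\|c_j\| .$$
Then
$$z_j'=y_j+q_j+a_j,\qquad z_{j+1}'=y_j-q_j+a_j+c_j.\tag{12}$$

Let $m$ be the best index at iteration $j$. The update (5) rearranges to $y_j-y_m=(\delta_j/\tau_j')a_j$. Since $\tau_j'\ge2$, this gives $\|y_j-y_m\|\le2r_j$. By strong convexity and $\delta_j^2\ge2\tau'_j$, it also gives $\tau_j'Q_{m,j}\ge\mu\|a_j\|^2$.

Apply (2) at $x=z_{j+1}'$ to the vector $\lambda^1$ of Lemma 2.2. With $f^+=\min_{i\le j}f_i$, Lemma 2.1 shows that the left side is at most $\tau_jf^++(\tau'_{j+1}-\tau_j)\Delta_{j+1}$. The right side equals $\tau_jf_j+\tau'_jQ_{m,j}+\frac12\|c_j\|^2$. Therefore
$$(\tau_{j+1}'-\tau_j)\Delta_{j+1}\ge\mu\|a_j\|^2+\tfrac12\|c_j\|^2\ge\frac{\mu r_j^2}4.\tag{13}$$

Let $r=r_n+r_{n+1}$. The best point at iteration $n+1$ is either $y_n$ or the previous best point, so $\|y_{n+1}-y_n\|\le2r$. Comparing the two expressions for $z_{n+1}'$ in (12) gives $\|q_n+q_{n+1}\|\le3r$. The expression for $z_{n+2}'$ then gives
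$$\|z_{n+2}'-y_n-q_n\|\le6r .$$
On the other hand, $\Delta_{n+2}>0$ implies $\ell_n(z_{n+2}')<f_n$, that is, $\langle q_n,z_{n+2}'-y_n\rangle<0$. Hence $\|q_n\|\le6r$ and $\|q_{n+1}\|\le9r$. So some $j\in\{n,n+1\}$ has $\|q_j\|\le15r_j$.

For this $j$,
$$0<\delta_j\Delta_{j+1}\le\delta_j\big(f_j-\ell_j(z_{j+1}')\big)=2\langle q_j,\,q_j-a_j-c_j\rangle\le480r_j^2 .$$
Combining this with (13) gives $\tau_{j+1}'\ge\tau_j+\mu\delta_j/1920$. Therefore
$$2\tau_{j+1}'\ge\delta_j^2+\frac{\mu\delta_j}{960}\ge\Big(\delta_j+\frac\mu{2000}\Big)^2. \qquad ∎$$
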